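# Convergence of Gauss-Seidel Proximity Algorithms with Growing Penalties for L1/TV and Other Lipschitz-Regularized Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximity algorithm that performs one Gauss-Seidel sweep per iteration on a convex model with a Lipschitz regularizer. The sweep matrix is assumed to have a positive definite symmetric part. With a fixed penalty the algorithm can fail to converge. We prove that, when the solution set is nonempty and bounded, the objective values tend to the minimum for every nondecreasing unbounded sequence of penalties that at most doubles at each step and has a divergent sum of reciprocals. No smoothing or correction step is needed. For the L1/TV model this covers four times the step size range proposed by Li, Micchelli, Shen and Xu. In the anisotropic case, doubling the penalty at sufficiently long fixed intervals gives linear convergence to a solution.

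On a bounded domain, a constant penalty chosen for $N$ iterations gives the last-iterate error $O(N^{-1/2+\theta/\pi})$, where $\theta>0$ is a sector angle of the sweep matrix. We give matching examples within the class of Lipschitz regularizers. For the direct ADMM with $p\ge3$ injective blocks, the last being the identity with a Lipschitz objective, this rate becomes $O(N^{-1/p})$, and the exponent is optimal for constant penalties.

## 1 Introduction

The L1/TV model removes impulsive noise from an image $x$ by minimizing $\lambda\|u-x\|_1+\varphi(Bu)$, where $\varphi\circ B$ is the total variation. Li, Micchelli, Shen and Xu [12] derived a proximity algorithm for this model and proved its convergence. They then replaced its first step by a component-wise Gauss-Seidel sweep. The resulting method, Algorithm 2 of [12], is the one they test and recommend, but their convergence theorem does not cover it. A single sweep is also used in the split Bregman method [6], where the same gap was pointed out in [17]. Both methods are forms of the alternating direction method of multipliers (ADMM) in which every pixel is a block. With three or more blocks the ADMM can fail to converge [2], even when the last constraint block is the identity [19].

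Most of the available convergence results fall into two groups. Those in the first group change the iteration. They use symmetric sweeps on a quadratic subproblem [1], a back substitution [8], a small multiplier step under an error bound [10], a perturbed objective [13], or a smoothed last block with a growing penalty [20]. Those in the second group require a smooth last block [13], or strong convexity and sufficiently many sweeps [16]. Neither term of the L1/TV model is smooth or strongly convex.

In practice one often leaves the iteration alone and increases the penalty $\beta$. For a two-block problem, Lin, Chen and Ma [14] justified this under the condition $\sum_k1/\beta_k=\infty$. The same device is used with more blocks, for example in [15]. We know of no general proof that it then leads to a minimizer of a nonsmooth problem.

Our goal is to supply this proof and to find the rate. We consider $f(u)+\varphi(Bu)$, with $f$ proper, closed and convex and $\varphi$ convex and Lipschitz. The sweep is described by a nonsymmetric matrix whose numerical range lies in a sector $|\arg z|\le\theta$, with $0<\theta<\pi/2$. Penalties are nondecreasing and at most double at each step. We obtain three results.

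First, if the solution set is nonempty and bounded, $\beta_k\to\infty$ and $\sum_k1/\beta_k=\infty$, then the objective values converge to the minimum (Theorem 3.5). For the L1/TV model this holds for every fixed ordering of the pixels and every step size $\rho<1/2$; the range proposed in [12] is $\rho<1/8$. In the anisotropic case a sufficiently slow geometric growth gives linear convergence (Theorem 4.1).

Second, if $f$ has a bounded domain and $\beta\ge1$ is constant, then the error of the $N$-th iterate is

$$O\Big(\frac{\beta}{N}+\beta^{-\frac{\pi-2\theta}{\pi+2\theta}}\Big).$$

The best choice of $\beta$ gives $O(N^{-1/2+\theta/\pi})$ (Theorem 3.3). When $B$ is injective but not surjective and $\theta$ is the smallest sector angle, both terms are attained, up to the trivial bound, by suitable Lipschitz regularizers of vector-valued unknowns (Theorem 5.1). We do not claim that they are attained by the total variation itself.

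Third, for the direct ADMM with $p\ge3$ injective blocks, of which the last is the identity and carries $\varphi$, the rate on a bounded domain is $O(N^{-1/p})$. No choice of constant penalty guarantees a larger exponent (Theorem 4.3 and Corollary 5.2). This continues the classical two-block last-iterate exponent $1/2$ [3] to any number of blocks.

The usual Lyapunov argument fails because the skew-symmetric part of the sweep matrix produces a term that does not telescope. We instead compare each iterate with a weighted average of its predecessors, taking the weights from a fractional difference of order $2\theta/\pi$. This is a multiplier of Zames-Falb type [21], a tool introduced into the analysis of algorithms in [11]. Our passage to the last iterate adapts an idea of Shamir and Zhang [18]. The use of geometric parameters at a sharp minimum goes back to subgradient methods [5]. The lower bound fits a convex function to a prescribed rotating orbit, as was done for the heavy-ball method in [7].

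The paper has six sections. Section 2 describes the algorithm and reformulates it. Section 3 contains the convergence analysis. Section 4 treats denoising algorithms and the multi-block ADMM. Worst-case examples are constructed in Section 5, and Section 6 concludes.

## 2 An Algorithm and a Reformulation

In this section we state the iteration in a general form and show that it is an inexact proximal step with a nonsymmetric matrix.

We consider the problem

$$\min\{E(u):=f(u)+\varphi(Bu):u\in\mathbb R^m\}.\tag{1}$$

Here $f$ is proper, lower semicontinuous and convex, $B$ is an $n\times m$ matrix, and $\varphi$ is convex and $G$-Lipschitz on $\mathbb R^n$ in the Euclidean norm. We assume that the solution set $S$ is nonempty, and write $F:=E-\min E$.

Let $M$ be a real $m\times m$ matrix with positive definite symmetric part. By compactness there is $\theta\in(0,\pi/2)$ such that

$$|\arg(v^*Mv)|\le\theta\qquad\text{for all }v\in\mathbb C^m\setminus\{0\}.\tag{2}$$

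We put $\|v\|_M^2:=\langle Mv,v\rangle$ for real $v$, and fix $\Lambda$ such that $\|Bv\|\le\Lambda\|v\|_M$. Throughout the paper the penalties satisfy

$$0<\beta_k\le\beta_{k+1}\le2\beta_k.\tag{3}$$

From an initial triple $(u^0,d^0,b^0)$ we iterate

$$\begin{cases}0\in\beta_{k+1}^{-1}\partial f(u^{k+1})+M(u^{k+1}-u^k)+B^\top(Bu^k-d^k+b^k),\\ d^{k+1}=\operatorname{prox}_{\varphi/\beta_{k+1}}(Bu^{k+1}+b^k),\\ b^{k+1}=b^k+Bu^{k+1}-d^{k+1}.\end{cases}\tag{4}$$

The first line has a unique solution by maximal and strong monotonicity. If $f$ is block separable and $M$ is block lower triangular with symmetric diagonal blocks, one Gauss-Seidel sweep computes it.

In the ADMM it is customary to replace $b^k$ by $(\beta_k/\beta_{k+1})b^k$ before step (4). All our results hold with or without this rescaling.

We call an index $k$ *regular* if

$$u^k\in\operatorname{dom}f,\qquad\|b^k\|\le G/\beta_k,\qquad\|Bu^k-d^k\|\le3G/\beta_k.$$

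We also define

$$e^k:=M^{-1}B^\top(Bu^k-d^k),\qquad v^k:=u^k-e^k,\qquad\Delta^k:=v^k-v^{k-1}.$$

**Proposition 2.1.** *Every index $k\ge2$ is regular, and so is $k=1$ if $\|b^0\|\le G/\beta_0$. If $k\ge1$ is regular, then for all $w\in\operatorname{dom}f$,*

$$\frac{E(u^k)-E(w)}{\beta_k}\le\langle M\Delta^k,w-u^k\rangle+\frac{6G^2}{\beta_k^2}.\tag{5}$$

*Proof.* For $k\ge1$ the last two lines of (4) give $y:=\beta_kb^k\in\partial\varphi(d^k)$, so $\|y\|\le G$. The residual $Bu^k-d^k$ is the difference of $b^k$ and the possibly rescaled $b^{k-1}$. Together with (3), this proves the first assertion.

Substituting the same relation into the first line of (4), we obtain $M\Delta^k=-\beta_k^{-1}(\xi+B^\top y)$ for some $\xi\in\partial f(u^k)$. Moreover,

$$\varphi(Bw)\ge\varphi(d^k)+\langle y,Bw-d^k\rangle\ge\varphi(Bu^k)+\langle B^\top y,w-u^k\rangle-2G\|Bu^k-d^k\|.$$

Adding the subgradient inequality for $f$ yields (5). □

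## 3 Convergence Analysis

This section derives all our upper bounds from inequality (5).

We first normalize. Let $H$ be the symmetric part of $M$. The substitution $u=H^{-1/2}u'$ preserves the form of (4) and condition (2). In the proofs of this section we may therefore assume that $\|\cdot\|_M$ is the Euclidean norm. Then $\|M^{-1}\|\le1$, $\|M\|\le1/\cos\theta$, and $\|e^k\|\le3\Lambda G/\beta_k$ at regular indices. Distances to $S$ are measured in $\|\cdot\|_M$.

Fix $s$ with $2\theta/\pi\le s<1$, and put $\sigma:=s-2\theta/\pi$. Unless stated otherwise, $c\in(0,1)$ and $C$ denote positive constants that depend only on $s$ and $\Lambda$. We write $E_k:=E(u^k)$ and $F_k:=F(u^k)$.

Define numbers $r_j$ by

$$(1-z)^{s-1}=\sum_{j\ge0}r_jz^j.$$

They are positive and decreasing, $r_0=1$, and $c(j+1)^{-s}\le r_j\le C(j+1)^{-s}$. For a sequence $a^0,a^1,\dots$ of numbers or vectors and $k\ge1$, let

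$$(\mathcal Da)^k:=\sum_{j=1}^kr_{k-j}(a^j-a^{j-1})=a^k-\sum_{j=1}^{k-1}(r_{j-1}-r_j)a^{k-j}-r_{k-1}a^0.\tag{6}$$

Thus $a^k-(\mathcal Da)^k$ is a convex combination of $a^0,\dots,a^{k-1}$. The first lemma shows that this fractional difference compensates for the asymmetry of $M$.

**Lemma 3.1.** *Let $u^k=v^k+e^k$, $0\le k\le\ell$, be any vectors with $\|e^k\|\le\varepsilon$, and let $\Delta^k=v^k-v^{k-1}$. Then*

$$\sum_{k=1}^\ell\langle M\Delta^k,(\mathcal Du)^k\rangle\ge c\,\sigma\ell^{-s}\|v^\ell-v^0\|^2-C\ell\varepsilon^2.$$

*Proof.* Put $\Delta(z):=\sum_{k=1}^\ell\Delta^kz^k$ and $e(z):=\sum_{k=1}^\ell(e^k-e^0)z^k$. For $1\le k\le\ell$, the vector $(\mathcal Du)^k$ is the $k$-th Taylor coefficient of

$$U(z):=(1-z)^{s-1}\Delta(z)+(1-z)^se(z).$$

Since $s>0$, this function belongs to the Hardy space $H^1$. The sum in the lemma is therefore the mean of $\operatorname{Re}[(M\Delta(z))^*U(z)]$ over $z=e^{i\omega}$, $|\omega|\le\pi$.

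The number $(M\Delta(z))^*\Delta(z)$ has modulus at least $\|\Delta(z)\|^2$ and lies in the sector (2). Also $|\arg(1-z)|=(\pi-|\omega|)/2$, and

$$\cos\Big(\theta+(1-s)\frac{\pi-|\omega|}2\Big)=\sin\Big(\frac{\pi\sigma}2+\frac{(1-s)|\omega|}2\Big)\ge\sigma+\frac{1-s}\pi|1-z|.$$

Hence the integrand is at least

$$\sigma|1-z|^{s-1}\|\Delta(z)\|^2+|1-z|^s\Big(\frac{1-s}\pi\|\Delta(z)\|^2-\|M\|\,\|\Delta(z)\|\,\|e(z)\|\Big).$$

The second term is at least $-C\|e(z)\|^2$, and the mean of $\|e(z)\|^2$ is at most $4\ell\varepsilon^2$.

For the first term let $\chi(z):=z+\dots+z^\ell$. The vector $v^\ell-v^0$ is the mean of $\Delta(z)\overline{\chi(z)}$. Since $|\chi(z)|\le\min\{\ell,\pi/|\omega|\}$, the mean of $|1-z|^{1-s}|\chi(z)|^2$ is at most $C\ell^s$. By the Cauchy-Schwarz inequality, the mean of $|1-z|^{s-1}\|\Delta(z)\|^2$ is at least $c\ell^{-s}\|v^\ell-v^0\|^2$. □

We next estimate the change of the objective over $\ell$ iterations. The starting index is labeled $0$, but the result applies from any regular index.

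**Proposition 3.2.** *Suppose that $0$ is regular, $\beta:=\beta_0$, $\ell\ge1$ and $\beta_\ell\le2\beta$. Let $X:=\|v^\ell-v^0\|$. Then for all $w\in S$ and $t\in[0,1]$,*

$$F_\ell\le(1-ct)F_0+\frac\beta\ell\big(CtX\|u^0-w\|-c\sigma X^2\big)+\frac{CG^2\ell^s}\beta.\tag{7}$$

*Proof.* Put $\eta:=tr_{\ell-1}$. By (6), for $1\le k\le\ell$ the point

$$w^k:=u^k-(\mathcal Du)^k+\eta(w-u^0)$$

is a convex combination of $u^0,\dots,u^{k-1}$ and $w$. Convexity gives

$$E_k-E(w^k)\ge\sum_{j=1}^kr_{k-j}(E_j-E_{j-1})+\eta F_0.$$

We apply (5) at $w^k$, sum over $k$, and use Lemma 3.1. With

$$R_j:=\sum_{k=j}^\ell\frac{r_{k-j}}{\beta_k},\qquad\delta:=\frac{CG^2}{\beta^2},\qquad T_a:=\sum_{j=a+1}^\ell\big[R_j(E_j-E_{j-1})-\delta\big],$$

the result is

$$T_0\le Y:=-\eta F_0\sum_{k=1}^\ell\beta_k^{-1}+C\eta X\|u^0-w\|-c\sigma\ell^{-s}X^2.$$

Now repeat the argument with $\eta=0$, starting from an index $a\in\{1,\dots,\ell-1\}$. The weights $R_j$ do not depend on the starting index, so we obtain $T_a\le0$.

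Since $\beta_k$ is nondecreasing, $R_j$ is decreasing in $j$. Summation by parts gives

$$E_\ell-E_0-\sum_{j=1}^\ell\frac\delta{R_j}=\frac{T_0}{R_1}+\sum_{a=1}^{\ell-1}T_a\Big(\frac1{R_{a+1}}-\frac1{R_a}\Big)\le\frac Y{R_1}.\tag{8}$$

Finally, $\beta R_j$ lies between $c(\ell-j+1)^{1-s}$ and $C(\ell-j+1)^{1-s}$, and $\eta$ lies between $ct\ell^{-s}$ and $Ct\ell^{-s}$. Inserting these bounds into (8) proves (7). □

We can now treat a constant penalty.

**Theorem 3.3.** *Let $s=2\theta/\pi$, let $\beta_k=\beta$ for all $k$, suppose that $0$ is regular, and let $N\ge1$.*

*(a) For every $w\in S$,*

$$F_N\le CN^{s-1}\big(F_0+\beta\|u^0-w\|_M^2\big)+CG^2N^s/\beta.$$

*(b) If $\operatorname{dom}f$ has diameter at most $D$ in $\|\cdot\|_M$ and $\beta\ge G/D$, then*

$$F_N\le C\bigg(\frac{\beta D^2}N+GD\Big(\frac{\beta D}G\Big)^{-\frac{1-s}{1+s}}\bigg).\tag{9}$$

*In particular, the choice $\beta=(G/D)N^{(1+s)/2}$ gives $F_N\le CGD\,N^{-1/2+\theta/\pi}$.*

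*Proof.* (a) Extend the sequences by $u^{-1}:=w$ and $e^{-1}:=0$. At $k=0$, inequality (5) holds for this $w$ once we add to its right side the number

$$Y':=F_0/\beta+|\langle M\Delta^0,w-u^0\rangle|\le F_0/\beta+C\big(\|u^0-w\|^2+G^2/\beta^2\big).$$

Repeat the proof of Proposition 3.2 on the indices $-1,\dots,N$ with $\eta=0$. At $k=0$ the comparison point is exactly $w$. We obtain $T_{-1}\le Y'$ and $T_a\le0$ for $a\ge0$. Then (8) gives $F_N\le C\beta N^{s-1}Y'+CG^2N^s/\beta$, which proves (a).

(b) Put $\psi(\ell):=\beta D^2/\ell+G^2\ell^s/\beta$. Any two of the vectors $v^k$ are within $D+CG/\beta$ of each other. Thus (5) gives $F_k\le C\psi(1)$ for $k\ge1$, and (7) with $t=1$ gives

$$F_{a+j}\le(1-c)F_a+C\psi(j)\qquad(a\ge0,\ j\ge1).$$

Fix these constants and put $K:=8C/c^2$. We show by induction on $\ell$ that $F_k\le K\psi(\ell)$ for all $k\ge\ell\ge1$.

For $\ell\le4/c$ this follows from $\psi(1)\le\ell\psi(\ell)$. For larger $\ell$ choose an integer $j\in[c\ell/4,c\ell/2]$. Then, for $k\ge\ell$,

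$$F_k\le(1-c)K\psi(\ell-j)+C\psi(j)\le\Big(\frac{1-c}{1-c/2}K+\frac{4C}c\Big)\psi(\ell)\le K\psi(\ell).$$

Taking $k=N$ and $\ell=\min\{N,\lceil(\beta D/G)^{2/(1+s)}\rceil\}$ proves (9). □

For growing penalties we take $s$ strictly above $2\theta/\pi$. The negative term in (7) then removes the need for a bounded domain. In the rest of this section $c$ and $C$ may also depend on $\sigma$.

**Lemma 3.4.** *Let $2\theta/\pi<s<1$. If $a$ is regular, $\ell\ge1$ and $\beta_{a+\ell}\le2\beta_a$, then*

$$F_{a+\ell}\le F_a-cF_a\min\Big\{1,\frac{\ell F_a}{\beta_a\operatorname{dist}(u^a,S)^2}\Big\}+\frac{CG^2\ell^s}{\beta_a},\tag{10}$$

*where the middle term is zero if $u^a\in S$.*

*Proof.* Apply (7) from the index $a$, with $w$ the point of $S$ nearest to $u^a$. Maximizing over $X$ bounds its second term by $Ct^2\beta_a\operatorname{dist}(u^a,S)^2/\ell$. Take $t$ to be a sufficiently small constant multiple of the minimum in (10). □

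The main convergence theorem follows.

**Theorem 3.5.** *Suppose that $S$ is bounded and that the penalties satisfy (3), $\beta_k\to\infty$ and $\sum_k1/\beta_k=\infty$. Then, from every initial triple, $E(u^k)\to\min E$ and $\operatorname{dist}(u^k,S)\to0$.*

*Proof.* Fix $s\in(2\theta/\pi,1)$ and $\varepsilon>0$. Since $S$ is nonempty and bounded, the sublevel sets of $E$ are bounded. If $F(u)\ge\varepsilon$ is finite and $w$ is the point of $S$ nearest to $u$, then $w+(\varepsilon/F(u))(u-w)$ lies in $\{F\le\varepsilon\}$. Hence there is $K>0$ with

$$\operatorname{dist}(u,S)\le KF(u)\qquad\text{whenever }F(u)\ge\varepsilon.\tag{11}$$

Because $s<1$, we can fix $\ell$ so that $CG^2\ell^s\le\kappa:=c\ell/(2K^2)$, with the constants of (10).

Divide the iterations into consecutive groups of length $\ell$. Call the group starting at $a$ *good* if $\beta_{a+\ell}\le2\beta_a$, and *bad* otherwise. The sum of $1/\beta_a$ over the bad groups is dominated by a geometric series. The sum over the good groups therefore diverges.

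For large $a$, (10) and (11) show that a good group with $F_a\ge\varepsilon$ satisfies

$$F_{a+\ell}\le F_a-\kappa/\beta_a.$$

In any group with $a\ge2$, applying (10) one step at a time gives $F_{a+j}\le F_a+C'/\beta_a$ for $0\le j\le\ell$, where $C':=CG^2\ell$.

Since $F\ge0$, these facts force $F_a<\varepsilon$ at the start of infinitely many groups. Given a large $k$, let $a\le k$ be the last such start. Then

$$F_k\le\varepsilon+\frac{2C'}{\beta_a}+\sum_{a'\ge a,\ a'\text{ bad}}\frac{C'}{\beta_{a'}}.$$

As $k\to\infty$ we have $a\to\infty$, so $\limsup F_k\le\varepsilon$. Thus $F_k\to0$. The assertion on distances follows from the boundedness of the sublevel sets and lower semicontinuity. □

A growth condition on $E$ turns this into a rate.

**Theorem 3.6.** *Fix $\beta_0$, an initial triple for which $0$ is regular, and $s\in(2\theta/\pi,1)$.*

*(a) Suppose that $\nu\operatorname{dist}(u,S)\le F(u)$ for all $u$ and some $\nu>0$. There is $\ell_0$ such that $F_k=O(1/\beta_k)$ whenever $\beta_{k+\ell_0}\le2\beta_k$ for all $k$. If in addition $\beta_k$ grows at least geometrically, then $u^k$ converges R-linearly to a point of $S$.*

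*(b) Suppose that $\nu\operatorname{dist}(u,S)^2\le F(u)+F(u)^2$ for all $u$ and some $\nu>0$. If $\beta_k=\beta_0(1+\gamma k)$ with $\gamma>0$ sufficiently small, then $F_k=O(k^{s-1})$.*

*Proof.* Let $c$ and $C$ be the constants of (10), and choose an integer $J$ with $(1-c)^J\le1/4$. For $\beta\ge\beta_0$ and a large integer $K$, define

$$\ell(\beta):=K,\qquad\tau(\beta):=\frac{\nu^2K}{2\beta}\qquad\text{in case (a)},$$

$$\ell(\beta):=\Big\lceil\frac{2\beta(1+K)}\nu\Big\rceil,\qquad\tau(\beta):=K\Big(\frac\beta{\beta_0}\Big)^{s-1}\qquad\text{in case (b)}.$$

In both cases $F(u)\le\tau(\beta)$ implies $2\beta\operatorname{dist}(u,S)^2\le\ell(\beta)F(u)$. The function $\tau$ is decreasing, and $\tau(2\beta)\ge\tau(\beta)/2$. Since $s<1$, we can choose $K$ so large that

$$F_0\le\tau(\beta_0)\qquad\text{and}\qquad CG^2\ell(\beta)^s/\beta\le c\tau(\beta)/4\quad\text{for all }\beta\ge\beta_0.$$

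Take $\ell_0:=JK$ in case (a), and take $\gamma$ small in case (b). Then, from any index $a$, the penalty at most doubles during the next $J\ell(\beta_a)$ steps.

Suppose that $F_a\le\tau(\beta_a)$. By (10), each of the next $J$ groups of $\ell(\beta_a)$ steps replaces the error $F$ by at most $(1-c)F+c\tau(\beta_a)/4$. The error thus stays at most $\tau(\beta_a)$ at the ends of these groups, and at most $2\tau(\beta_a)$ inside them. At $a':=a+J\ell(\beta_a)$ it is at most $\tau(\beta_a)/2\le\tau(\beta_{a'})$. By induction, $F_k\le4\tau(\beta_k)$ for all $k$. This gives both rates.

In case (a), inequality (5) with $w=u^{k-1}$ yields

$$\|\Delta^k\|^2\le C\big(F_{k-1}/\beta_k+G^2/\beta_k^2\big).$$

Therefore $\|u^k-u^{k-1}\|=O(1/\beta_k)$. Under geometric growth the sequence converges R-linearly, and its limit lies in $S$. □

## 4 Denoising and Multi-Block Algorithms

In this section we compute the sector angle for particular sweeps and apply the results of Section 3.

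We begin with the L1/TV model on a $q\times q$ image, with $q\ge2$ and $m=q^2$. Here $f(u)=\lambda\|u-x\|_1$ with $\lambda>0$, and $B$ is the $2m\times m$ first-order difference matrix of [12]. The regularizer is

$$\varphi(z)=\|z\|_1\qquad\text{or}\qquad\varphi(z)=\sum_{i=1}^m\|(z_i,z_{m+i})\|,$$

in the anisotropic and isotropic cases respectively. In both cases we may take $G=\sqrt{2m}$.

Fix any ordering of the pixels. Let $L_{ij}=1$ if $j$ is one of the four neighbors of $i$ and precedes it, and let $L_{ij}=0$ otherwise.

**Algorithm 1** (Gauss-Seidel proximity algorithm with variable parameters)

1. Given $x$, $\lambda$, $\rho$ and penalties $\beta_k$ with $\beta_0=\beta_1$, put $\alpha_k:=\beta_k/(\lambda\rho)$.
2. Initialize $u^0=x$, $d^0=0$ and $b^0=0$.
3. For $k=0,1,\dots$, compute pixel by pixel
$$u^{k+1}=x+\operatorname{prox}_{\|\cdot\|_1/\alpha_{k+1}}\big(u^k-x+\rho L(u^{k+1}-u^k)-\rho B^\top(Bu^k-d^k+b^k)\big),$$
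and then compute $d^{k+1}$ and $b^{k+1}$ as in (4).

With constant parameters and the column-by-column ordering, this is Algorithm 2 of [12]. It is scheme (4) with $M=\rho^{-1}I-L$.

Each pixel has at most four neighbors, so $|v^*Lv|\le2\|v\|^2$. For $0<\rho<1/2$, condition (2) therefore holds with $\sin\theta=2\rho$. Moreover, $\|\cdot\|_M$ is equivalent to the Euclidean norm, and $\Lambda$ is bounded, with constants depending only on $\rho$. We put

$$s_\rho:=\frac2\pi\arcsin(2\rho).$$

**Theorem 4.1.** *Let $0<\rho<1/2$ and $\beta_1>0$, and let $u^k$ be generated by Algorithm 1.*

*(a) If (3) holds, $\beta_k\to\infty$ and $\sum_k1/\beta_k=\infty$, then $E(u^k)\to\min E$ and $\operatorname{dist}(u^k,S)\to0$.*

*(b) In the anisotropic case, if $\beta_k=\beta_12^{\lfloor(k-1)/\ell\rfloor}$ for $k\ge1$ with $\ell$ sufficiently large, then $u^k$ converges R-linearly to a solution.*

*(c) In the isotropic case, let $s\in(s_\rho,1)$. If $\beta_k=\beta_1(1+\gamma(k-1))$ for $k\ge1$ with $\gamma>0$ sufficiently small, then $E(u^k)-\min E=O(k^{s-1})$.*

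*The thresholds for $\ell$ and $\gamma$ may depend on the image and on the other parameters.*

*Proof.* The objective is coercive, so (a) follows from Theorem 3.5. Since $b^0=0$, the index $1$ is regular, and we apply Theorem 3.6 from that index.

In the anisotropic case $E$ is the maximum of finitely many affine functions. Hoffman's bound [9] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. This gives the hypothesis of Theorem 3.6(a).

For (c) we verify quadratic growth by a standard argument; compare [22]. Take $w\in S$, $\xi\in\partial f(w)$ and $y\in\partial\varphi(Bw)$ with $\xi+B^\top y=0$. Write $(Bu)_{[i]}$ and $y_{[i]}$ for the pairs belonging to pixel $i$. Then

$$F(u)=\sum_i\big(\lambda|u_i-x_i|-\xi_i(u_i-x_i)\big)+\sum_i\big(\|(Bu)_{[i]}\|-\langle y_{[i]},(Bu)_{[i]}\rangle\big).$$

Up to a positive factor, each term has the form $\|z\|-\langle g,z\rangle$ with $\|g\|\le1$ and $z$ affine in $u$. This expression vanishes only at the origin if $\|g\|<1$, and exactly on the ray $\mathbb R_+g$ if $\|g\|=1$. On bounded sets it dominates a positive multiple of the squared distance to its zero set. In the second case this follows from

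$$2\|z\|\big(\|z\|-\langle g,z\rangle\big)\ge\operatorname{dist}(z,\mathbb R_+g)^2.$$

The zero sets are polyhedral, and together they define $S$. Hoffman's bound now shows that $\operatorname{dist}(u,S)^2$ is at most a constant times $F(u)$ on $\{F\le1\}$. Combined with (11), this is the hypothesis of Theorem 3.6(b). □

For constant parameters we obtain bounds on the error per pixel that do not depend on the size of the image.

**Theorem 4.2.** *Let $x\in[0,1]^m$, $0<\rho<1/2$, $s=s_\rho$, $\beta_k=\beta\ge1$ and $N\ge2$. For either total variation, Algorithm 1 satisfies*

$$\frac{E(u^N)-\min E}m\le C\big(\beta N^{s-1}+N^s/\beta\big).$$

*If each pixel is truncated to $[0,1]$ as soon as it is updated, then*

$$\frac{E(u^N)-\min E}m\le C\Big(\frac\beta N+\beta^{-\frac{1-s}{1+s}}\Big).$$

*Here $C$ depends only on $\lambda$ and $\rho$.*

*Proof.* Truncation to $[0,1]$ does not increase $E$, so some solution lies in $[0,1]^m$. The first line of (4) gives $\|u^1-x\|\le C\sqrt m$, and hence $F_1\le Cm$. The first bound is Theorem 3.3(a), applied from the index $1$.

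Truncating the updates amounts to adding the indicator function of $[0,1]^m$ to $f$. The second bound is then Theorem 3.3(b), with $D$ a constant multiple of $\sqrt m$ and $D\ge G$. □

For $\rho<1/8$ we have $s_\rho<1/6$. Thus Algorithm 2 of [12], unchanged and run with $\beta=\sqrt N$, has an error per pixel of $O(N^{-1/3})$ on all images with values in $[0,1]$, uniformly in their size.

We turn to the direct ADMM with $p$ blocks, for the problem

$$\min\Big\{\sum_{i=1}^{p-1}f_i(u_i)+\varphi(d):\ \sum_{i=1}^{p-1}B_iu_i=d\Big\}.\tag{12}$$

It minimizes the augmented Lagrangian successively in $u_1,\dots,u_{p-1},d$, and then takes a full multiplier step. This is scheme (4) with $B=[B_1,\dots,B_{p-1}]$, and with $M$ the block lower triangular part of $B^\top B$, including the diagonal.

**Theorem 4.3.** *Let $p\ge3$. In (12), let each $f_i$ be proper, lower semicontinuous and convex, let each $B_i$ be injective, and let $\varphi$ be convex and $G$-Lipschitz.*

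*(a) If the solution set is nonempty and bounded, then the conclusion of Theorem 3.5 holds for the direct ADMM under the same conditions on the penalties.*

*(b) If $\operatorname{dom}f$ has diameter at most $D$ in $\|\cdot\|_M$, the index $0$ is regular, and the constant penalty is $\beta=(G/D)N^{1-1/p}$, then*

$$E(u^N)-\min E\le C_p\,GD\,N^{-1/p},$$

*where $C_p$ depends only on $p$.*

*Proof.* The angle comes from the Fourier proof of the isoperimetric inequality for polygons; compare [4]. For a complex vector $v$, let $P_j:=\sum_{i\le j}B_iv_i$ for $1\le j<p$, and let $P_0=P_p=0$. If $\widehat P$ is the unitary discrete Fourier transform of this $p$-periodic sequence, then

$$v^*Mv=\sum_{j=1}^p(P_j-P_{j-1})^*P_j=\sum_{l=1}^{p-1}\big(1-e^{2\pi il/p}\big)\|\widehat P_l\|^2.\tag{13}$$

Every coefficient on the right has argument at most $\pi/2-\pi/p$ in absolute value. The real part of (13) equals $\frac12\big(\sum_i\|B_iv_i\|^2+\|Bv\|^2\big)$, which is positive for $v\ne0$. We may therefore take $\theta=\pi/2-\pi/p$ and $\Lambda=\sqrt2$. Now apply Theorems 3.5 and 3.3(b). □

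The one-sweep split Bregman method [6] is the direct ADMM with one block per pixel and a quadratic fidelity term. On the grid, $|v^*Lv|\le\frac12\sum_i(B^\top B)_{ii}|v_i|^2$, so (2) holds with $\theta=\pi/6$ for every image size. Theorem 3.5 therefore applies to this method. By strong convexity, so does Theorem 3.6(b), with any $s\in(1/3,1)$.

## 5 Worst-Case Examples

In this section we show that estimate (9) cannot be improved in the class of Lipschitz regularizers.

We let the unknowns take values in a Euclidean space $\mathbb H$, as for an image with several channels. The matrices $B$ and $M$ act on each channel separately. This changes neither $\theta$ nor $\Lambda$, so the constant in (9) does not depend on $\mathbb H$.

We use the following condition on an angle $\theta_0\in(0,\pi/2)$:

$$\ker B^\top\ne\{0\},\qquad\text{and some }v\in\mathbb C^m\setminus\{0\}\text{ has }Mv\in B^\top\mathbb C^n\text{ and }\arg(v^*Mv)=\theta_0.\tag{14}$$

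If $B$ is injective but not surjective and $M$ is nonsymmetric, then (14) holds with $\theta_0$ equal to the smallest angle in (2).

**Theorem 5.1.** *Assume (14), and put $s:=2\theta_0/\pi$. There is $c>0$, depending only on $B$, $M$ and $\theta_0$, with the following property. For all $G,D,\beta>0$ and $N\ge1$ there exist*

- *a Euclidean space $\mathbb H$;*
- *a product of $m$ balls in $\mathbb H$, of diameter at most $D$ in $\|\cdot\|_M$, with indicator function $f$;*
- *a convex $G$-Lipschitz function $\varphi$ on $\mathbb H^n$;*
- *an initial triple for which $0$ is regular,*

*such that scheme (4) with the constant penalty $\beta$ satisfies, for $0\le k\le N$,*

$$F_k\ge c\min\bigg\{GD,\ \frac{\beta D^2}N+GD\Big(\frac{\beta D}G\Big)^{-\frac{1-s}{1+s}}\bigg\}.$$

*In particular, $F_k\ge cGD\,N^{-1/2+\theta_0/\pi}$, whatever the value of $\beta$.*

*Proof.* Constants in this proof depend only on $B$, $M$ and $\theta_0$. It suffices to attain each of the two summands separately, capped at a constant multiple of $GD$. All balls are centered at the origin. All orbits stay in $\operatorname{dom}f$ and use the zero subgradient of $f$.

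*Step 1: the first summand.* Take $\mathbb H=\mathbb R$, a cube of diameter $D$, and $\varphi(d)=g\langle y_1,d\rangle$, where $y_1$ is a unit vector with $B^\top y_1\ne0$. The vectors

$$u^k=-\frac{kg}\beta M^{-1}B^\top y_1,\qquad d^k=Bu^k,\qquad b^k=\frac g\beta y_1$$

satisfy (4) as long as $u^k$ stays in the cube. Take $g=\min\{G,c\beta D/N\}$ with $c$ small. Then $u^0,\dots,u^N$ stay in the concentric cube of half the size, and $F_k$ is at least a constant multiple of $gD$.

*Step 2: rotating orbits.* For $\omega\in(0,1]$ and $b\in\mathbb C^n$, put $z:=e^{-i\omega}$ and

$$u:=-\frac{2z-z^2}{1-z}M^{-1}B^\top b,\qquad d:=Bu-(1-z)b.\tag{15}$$

The triples $e^{i\omega k}(u,d,b)$ satisfy the first and third lines of (4). The second line is then equivalent to $\beta b^{k+1}\in\partial\varphi(d^{k+1})$.

By (14), there is $y$ in the complex range of $B$ with $y^*BM^{-1}B^\top y=e^{-i\theta_0}$. Let $y_0$ be a unit vector in $\ker B^\top$. For $b=\sqrt{a_1}\,y+\sqrt{a_0}\,y_0$ we have

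$$b^*d=a_1Q_1(\omega)+a_0Q_0(\omega).$$

Here, with $\phi:=\pi/2-\theta_0$,

$$Q_1=-\frac{2z-z^2}{1-z}e^{-i\theta_0}-(1-z)\|y\|^2=\frac{e^{i\phi}}\omega+O(1),\qquad Q_0=-(1-z)=-i\omega+O(\omega^2).$$

As $\omega\to0$, the arguments of $Q_1$ and $Q_0$ tend to $\phi\in(0,\pi/2)$ and $-\pi/2$. Hence on some nondegenerate compact interval $I\subset(0,1]$ there are positive continuous functions $A_1$ and $A_0$ with

$$A_1Q_1+A_0Q_0=1.$$

*Step 3: bounded values of $\beta D/G$.* Take $\mathbb H=\mathbb C$, viewed as a real plane. Fix $\omega\in I$ and put $a_j=A_j(\omega)$. Then $\langle b^l,d^k\rangle=\cos(\omega(k-l))$, which is largest at $l=k$. Also $Bu\notin\mathbb Cd$, because $Bu\ne0$, $y_0^*Bu=0$ and $y_0^*d\ne0$.

If $\beta D/G$ is bounded by a constant, we can scale the orbit by a small constant multiple of $D$ so that it fits in the required domain and $\beta\|b\|\le G/2$. Put

$$\varphi(\zeta):=\max\Big\{0,\sup_l\beta\langle b^l,\zeta\rangle\Big\}+\frac G2\operatorname{dist}(\zeta,\mathbb Cd).$$

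Then $\beta b^k\in\partial\varphi(d^k)$, $\min E=E(0)=0$, and $E(u^k)\ge cGD$ for every $k$. The index $0$ is regular because $Bu^0-d^0=b^0-b^{-1}$.

*Step 4: an integral inequality.* We claim that, for all $a>0$,

$$J_\pm(a):=\int_a^\infty\omega^{-1-s}\big[\cos\phi-\cos(\phi\pm\omega)\big]\,d\omega\ge0.\tag{16}$$

We have $\cos\phi=\sin(\pi s/2)\ge s$, and the oscillatory part of the integral has modulus at most $2a^{-1-s}$. This proves (16) for $a\ge2$. The integrand of $J_+$ is nonnegative on $(0,2]$, which settles that sign.

For the other sign,

$$J_-(0)=\frac{\Gamma(1-s)}s\cos\Big(\phi+\frac{\pi s}2\Big)=0.$$

The integrand of $J_-$ is nonpositive on $(0,2\phi]$ and nonnegative on $[2\phi,2\pi]$. So $J_-$ first increases and then decreases on $[0,2\pi]$. It is nonnegative at both ends, and (16) follows.

*Step 5: large values of $\beta D/G$.* We superpose the orbits (15) in the real Hilbert space $L^2((0,1];\mathbb C)$. For $T\ge1$ and a constant $K$ to be chosen, take

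$$a_1(\omega):=\omega^{-s}\mathbf 1_{[1/T,1]}+KA_1\mathbf 1_I,\qquad a_0(\omega):=KA_0\mathbf 1_I.$$

Then $\langle b^l,d^k\rangle=h(k-l)$, where

$$h(j)=\int_{1/T}^\infty\omega^{-1-s}\cos(\phi+\omega j)\,d\omega+K\int_I\cos(\omega j)\,d\omega+O(1).$$

The last term is bounded independently of $T$, $K$ and $j$, since $\omega^{-s}$ is integrable on $(0,1]$ and $\omega^{-1-s}$ on $[1,\infty)$.

The integral $\int_I(1-\cos\omega j)\,d\omega$ is positive for each integer $j\ne0$, and it tends to $|I|$ as $|j|\to\infty$. It is therefore bounded away from zero. By (16), the first integral contributes a nonnegative amount to $h(0)-h(j)$. Thus we can fix $K$, independently of $T$, so that

$$h(j)\le h(0)\quad\text{for all }j\in\mathbb Z,\qquad h(0)\ge T^s.$$

The norms of $b^k$ and $u^k$ do not depend on $k$, and by (15) they satisfy

$$\|b^k\|\le C_1,\qquad\|u^k\|^2\le CT^{1+s}.$$

Scale the orbit by $G/(C_1\beta)$. Let $\mathbb H$ be the real span of the components of $u^k,d^k,b^k$ for $0\le k\le N$; it has finite dimension. Define

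$$\varphi(\zeta):=\max\Big\{0,\max_{0\le l\le N}\beta\langle b^l,\zeta\rangle\Big\}.$$

This function is $G$-Lipschitz, and $\beta b^k\in\partial\varphi(d^k)$ for $0\le k\le N$. As in Step 3, the index $0$ is regular and $\min E=0$. Since $\|b^k\|=\|b^{k-1}\|$, we have $\langle b^k,b^k-b^{k-1}\rangle\ge0$. Hence

$$E(u^k)\ge\beta\langle b^k,Bu^k\rangle\ge\beta\langle b^k,d^k\rangle\ge\frac{G^2T^s}{C_1^2\beta}.$$

The orbit lies in a product of balls of diameter at most $C_2(G/\beta)T^{(1+s)/2}$. If $\beta D/G\ge C_2$, choose $T\ge1$ so that this number equals $D$. This gives the second summand. Step 3 covers the case $\beta D/G<C_2$.

The last assertion of the theorem follows by minimizing the bound over $\beta$. □

**Corollary 5.2.** *Let $p\ge3$ and $\kappa>1/p$. For the problems and initial triples of Theorem 4.3(b), no constant penalty chosen from $B$, $G$, $D$ and $N$ guarantees the error $O(GD\,N^{-\kappa})$ uniformly in the number of channels.*

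*Proof.* Take scalar blocks and a $p\times(p-1)$ matrix $B$ with $B^\top B=(1-\delta)\mathbf 1\mathbf 1^\top+\delta I$, where $0<\delta<1$. It is injective and not surjective.

At $\delta=0$, formula (13) with $P_j=e^{-2\pi ij/p}-1$ shows that $M$ attains the angle $\pi/2-\pi/p$. For small $\delta$, condition (14) therefore holds with $1/2-\theta_0/\pi<\kappa$. Now apply Theorem 5.1. For fixed $N$ the dimension of $\mathbb H$ in its proof is bounded independently of $\beta$, so by adding unused channels we may take it to be the same for all $\beta$. □

The matrices of Algorithm 1 with the column-by-column ordering also satisfy (14), for any $\theta_0\in(0,\arcsin(2\rho))$, once $q$ is large. To see this, take $v_{ij}=e^{\mathrm i\omega(i+j)}$ on a square of side $\ell$, and zero elsewhere. Then

$$\frac{v^*Mv}{\|v\|^2}=\frac1\rho-2\Big(1-\frac1\ell\Big)e^{-\mathrm i\omega}.$$

For large $\ell$ and a suitable $\omega$, this number has argument $\theta_0$. The difference of two separated interior translates of $v$ has the same quotient. Its image under $M$ has zero sum, and so lies in the range of $B^\top$. Any size-independent improvement of the exponent in the second bound of Theorem 4.2 must therefore use more about the model than these matrices, convexity and Lipschitz continuity.

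## 6 Conclusions

For convex models with a Lipschitz regularizer and a nonempty bounded solution set, a slowly growing penalty makes the one-sweep Gauss-Seidel proximity algorithm approach the solution set. The only condition on the sweep matrix is that its symmetric part be positive definite. This covers the Gauss-Seidel algorithm for the L1/TV model with $\rho<1/2$, the one-sweep split Bregman method, and the direct ADMM for problem (12) with injective blocks. On bounded domains and for constant penalties, the sector angle of the sweep governs the worst-case rate, and with $p\ge3$ blocks the optimal exponent is $1/p$.

These results do not show that the Gauss-Seidel form is faster than the Jacobi form. Convergence of the whole sequence, when the solution is not unique, is proved here only for sharp minima and geometric penalties. Whether the total variation itself permits better exponents is not settled by our examples.
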